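# Mixing Time Regained: Adaptive samplers for Bayesian variable selection have relaxation time free of $p$ whenever all small subproblems mix rapidly

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers for Bayesian variable selection learn inclusion probabilities, in the hope that their efficiency will stop depending on the number $p$ of candidate variables. We determine, up to polynomial factors, when a local reversible sampler can achieve this for all prior inclusion odds. Take any posterior on models with at most $k$ variables, and fix $r$. Suppose that on every set of at most $20k^2$ variables, and for all prior odds, some reversible sampler that adds and deletes at most $r$ variables per step has relaxation time at most $\tau$. Then a Metropolis–Hastings sampler that has learned the joint inclusion probabilities of up to $r$ variables has relaxation time polynomial in $k$ and $\tau$, for every $p$. It uses one likelihood evaluation per iteration, and the hypothesis is necessary. The sampler learns from its own output in $p^r$ iterations, up to the same polynomial and logarithmic factors. For general targets the exponent $r$ is optimal. When $r=1$, product proposals of the type introduced by Griffin, Łatuszyński and Steel suffice. In conjugate linear regression with a restricted isometry design, suitably bounded standardised coefficients and a binomial prior on model size, they have relaxation time $O(k^6)$ for all $p\ge k^2$, with no minimum signal condition.

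**Keywords:** variable selection; adaptive Markov chain Monte Carlo; spectral gap; large $p$, small $n$ problems; informed proposals; randomised screening

## 1 Introduction

Posterior distributions in variable selection typically live on small models drawn from a very large pool of variables. An add-delete-swap sampler spends most of its time proposing irrelevant variables, and the mixing time bound of Yang et al. (2016) carries a factor $p$. Informed samplers examine a whole neighbourhood before moving (Titsias and Yau, 2017; Zanella and Roberts, 2019). Under unimodality conditions they need a number of iterations free of $p$ (Zhou et al., 2022; Chang and Zhou, 2024), but the factor $p$ returns in the cost of an iteration. Another line of work seeks the smallest sample size at which the posterior can be sampled in time polynomial in $p$ (Kumar et al., 2025, 2026; Lee et al., 2026).

Griffin et al. (2021) proposed instead to learn during the run which variables are worth proposing. For a posterior with independent inclusion indicators, they showed that a tuned proposal mixes in $O(1)$ steps. For other posteriors they proved ergodicity and observed speedups of up to four orders of magnitude. Liang et al. (2022) combined this approach with random neighbourhoods. These papers leave open whether learning can remove the dependence on $p$ when the indicators are dependent, and what has to be learned.

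The closest answers come from the theory of domain sparsification. Anari and Dereziński (2020) showed that marginal probabilities essentially remove the dependence on $p$ for distributions with a log-concave generating polynomial. Anari et al. (2022b) sharpened this for strongly Rayleigh distributions. Both classes have a form of negative dependence. For $(1/\alpha)$-entropically independent distributions, Anari et al. (2022a) reduce the problem to $p^{1-\alpha}\mathrm{poly}(k)$ variables, where $k$ is the model size. They conjecture that higher-order marginals remove $p$ for fractionally log-concave distributions. All these conditions bound the correlations between indicators. Such bounds already fail for the common prior that is uniform on model size (Section 4.2).

We make no structural assumption on the posterior, apart from the bound $k$ on model size. Fix the number $r$ of variables that a move may add or delete. We show that the following three relaxation times, each taken in the worst case over prior inclusion odds, are bounded by polynomials in $k$ and each other:

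1. that of plain Metropolis on subproblems with $20k^2$ variables;
2. that of an informed sampler on all $p$ variables, with order $p^r$ likelihood evaluations per step;
3. that of a learned sampler on all $p$ variables, with one evaluation per step.

The learned sampler uses inclusion probabilities of order $r$, and it can obtain them from its own output. For general targets, the power of $p$ in its learning time and in its memory is optimal. Our polynomials have high degree, so the results concern the dependence on $p$ and do not prescribe run lengths.

The proof rests on two constructions. The first deletes variables one at a time and shows that every bottleneck is visible on $20k^2$ of them. The second is a random change of prior that screens out most variables and leaves the weight of every model unchanged on average. Several ingredients are borrowed. The use of higher-order marginals is suggested by the conjecture above, and random deletion appears in Anari et al. (2022b). The use of Jensen's inequality in Lemma 2 follows Anari and Dereziński (2020) and Anari et al. (2022a). Comparing Dirichlet forms along a martingale of measures is the method of Chen and Eldan (2022). Anari and Vuong (2022) extract inequalities from a spectral gap by choosing the external field, as we do in Lemma 1.

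Section 2 describes the samplers and Section 3 analyses them. Section 4 verifies the hypothesis in regression models. Proofs are in the Appendix.

## 2 Design of the Adaptive Samplers

### 2.1 The Setting

Let $p\ge2$ and $1\le r\le k$. A model is identified with its set of variables, and
$$\Gamma=\{S\subseteq\{1,\dots,p\}:|S|\le k\}.$$
The target $\pi$ is any probability distribution on $\Gamma$, known up to a constant. Its smallest positive value is $\pi_{\min}$, and its joint inclusion probabilities are
$$\rho(B)=\pi\{S:S\supseteq B\}.$$

For $z\in[0,\infty)^p$ put $z^S=\prod_{j\in S}z_j$ and $\pi_z(S)=\pi(S)z^S$. Up to normalisation, $\pi_z$ is the posterior obtained by multiplying the prior odds of variable $j$ by $z_j$. Setting $z_j=0$ removes the variable. We call $\pi_z$ a *small subproblem* if $z$ has at most $m=20k^2$ nonzero entries.

Two models are *neighbours*, written $S\sim S'$, if $|S\setminus S'|\le r$ and $|S'\setminus S|\le r$. A kernel has *range* $r$ if it moves only between neighbours. Thus $r=1$ gives add, delete and swap moves. The *relaxation time* of a $\pi$-reversible kernel $P$ is the least $t$ such that, for all $f$,
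$$\mathrm{Var}_\pi f\le \frac t2\sum_{S,S'}\pi(S)P(S,S')\{f(S)-f(S')\}^2 .$$
Ergodic averages then have asymptotic variance at most $2t\,\mathrm{Var}_\pi f$.

For a finite measure $\nu$ on $\Gamma$, define
$$\mathcal V(\nu,f)=\min_c\sum_S\nu(S)\{f(S)-c\}^2,$$
$$\mathcal M(\nu,f)=\frac12\sum_{S\sim S'}\min\{\nu(S),\nu(S')\}\{f(S)-f(S')\}^2 .$$
Let $\tau\in[1,\infty]$ be the least number, not smaller than one, such that
$$\mathcal V(\pi_z,f)\le\tau\,\mathcal M(\pi_z,f)\quad\text{for all $f$ and all small subproblems }\pi_z.\tag{1}$$

Every reversible kernel of range $r$ has Dirichlet form at most $\mathcal M$. Hence $\tau\le t$ whenever each small subproblem admits such a kernel with relaxation time at most $t$, where $t\ge1$. Conversely, consider the Metropolis sampler on a small subproblem that proposes each neighbour with probability $\{(k+1)(m+1)\}^{-r}$. Its relaxation time is at most $\tau\{(k+1)(m+1)\}^r$. So $\tau$ measures how well ordinary samplers do on small problems. Our upper bounds assume that $\tau<\infty$.

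### 2.2 The Captive: Bottlenecks Are Confined to Small Subproblems

Let $\Gamma_R=\{S\in\Gamma:S\supseteq R,\ |S\setminus R|\le r\}$. From $S$, the *informed sampler* selects each $R$ with $S\in\Gamma_R$ with probability $(k+1)^{-r}$, and then draws from $\pi$ restricted to $\Gamma_R$. With the remaining probability it stays at $S$. Its Dirichlet form is $(k+1)^{-r}\mathcal I(\pi,f)$, where
$$\mathcal I(\nu,f)=\sum_R\mathcal V(\nu 1_{\Gamma_R},f).$$

**Theorem 1 (Reduction to small subproblems).** *Put $\tau_*=4\tau\{(k+1)(m+1)\}^r$. For every $z\in[0,\infty)^p$ and every $f$,*
$$\mathcal V(\pi_z,f)\le2\tau\,\mathcal M(\pi_z,f),\qquad \mathcal V(\pi_z,f)\le\tau_*(k+1)^{-r}\,\mathcal I(\pi_z,f).$$
*In particular, the informed sampler has relaxation time at most $\tau_*$, whatever the value of $p$.*

An informed step needs order $p^r$ likelihood evaluations. We now replace this search by a record of past models.

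### 2.3 Involuntary Memory: Copying Variables from Past Models

A *table* $\hat\rho$ lists the inclusion probabilities $\hat\rho(B)$, $|B|\le r$, of some distribution on $\Gamma$. Usually this is the empirical distribution of a list of recorded models. For $1/p\le u\le1$, the table is *$u$-accurate* if
$$\rho(B)\le4\hat\rho(B)+u^{|B|}\qquad(1\le|B|\le r).\tag{2}$$
Every table is $1$-accurate, and the exact table is $1/p$-accurate.

A *growth step* tries to enlarge a set $U$ by one variable $j$. With probability $1/2$ it draws $j$ uniformly from $\{1,\dots,p\}$. Otherwise it draws $C$ uniformly from $\mathcal C(U)=\{C\subseteq U:|C|<r\}$, picks a recorded model containing $C$, and takes each variable of that model with probability $1/k$. The step fails if no variable is obtained or if $j\in U$. For $j\notin U$ the probability of adding $j$ is
$$q(j\mid U)=\frac1{2p}+\frac1{2k|\mathcal C(U)|}\sum_{C\in\mathcal C(U)}\frac{\hat\rho(C\cup\{j\})}{\hat\rho(C)},\tag{3}$$
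with $0/0=0$. Formula (3) defines the step for any table.

Put $d=2r^2-r$ and $\omega=\frac12\{(k+1)(d+1)\}^{-r}$. For $N\supseteq S$ with $a=|N\setminus S|\le d$, let
$$Q(N\mid S)=\frac1{d+1}\sum_{(j_1,\dots,j_a)}\ \prod_{i=1}^a q\big(j_i\mid S\cup\{j_1,\dots,j_{i-1}\}\big),$$
where the sum is over orderings of $N\setminus S$. Put $Q(N\mid S)=0$ for all other $N$.

> **Algorithm 1: One copying move from $S$**
>
> 1. Draw $a$ uniformly from $\{0,\dots,d\}$, and apply $a$ growth steps to $S$ to obtain $N$. If a step fails, stay at $S$.
> 2. Propose each neighbour $S'\subseteq N$ of $S$ with probability $\omega$. With the remaining probability, stay at $S$.
> 3. Accept $S'$ with probability $\min\left\{1,\dfrac{\pi(S')Q(N\mid S')}{\pi(S)Q(N\mid S)}\right\}$.

This is a random neighbourhood sampler in the sense of Liang et al. (2022). For distinct neighbours its kernel satisfies
$$\pi(S)P(S,S')=\omega\sum_N\min\{\pi(S)Q(N\mid S),\ \pi(S')Q(N\mid S')\},\tag{4}$$
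so it is reversible. A move uses at most one new evaluation of $\pi$. For fixed $r$, it uses a number of table operations polynomial in $k$.

For $r=1$ we also consider the *product kernel* of Griffin et al. (2021). It independently proposes to add each excluded variable $j$ with probability $A_j$ and to delete each included variable $j$ with probability $D_j$. A Metropolis–Hastings test follows. We take
$$A_j=\zeta\{\hat\rho(\{j\})+1/p\},\qquad D_j=\zeta,\qquad\zeta=\frac1{6k}.\tag{5}$$
This differs from their adaptively scaled tuning in three ways: the scale is fixed, probabilities replace odds, and the floor is $1/p$. Both kernels stay put with probability at least $1/2$.

The table is refreshed increasingly rarely, as in Chimisov et al. (2018).

> **Algorithm 2: Learning the table**
>
> Start at any model with positive probability, and use the table of that single model. For $h=1,2,4,\dots$, repeat the following *epoch* $\ell=\lceil\log_2p\rceil$ times:
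>
> 1. Make $2h$ moves with the current table, using Algorithm 1 or, if $r=1$, the product kernel.
> 2. Replace the table by that of the first $h$ models generated in this epoch.

Neither algorithm needs to know $\tau$.

## 3 Mixing of the Algorithms

We compare the samplers with a Metropolis sampler on a randomly screened problem. The first lemma shows that control of inclusion probabilities up to order $r$ extends to all orders.

**Lemma 1 (From order $r$ to all orders).** *Let $w\in[0,\infty)^p$. If $\rho(B)w^B\le(12k\tau_*)^{-|B|}$ whenever $|B|\le r$, then $\rho(A)w^A\le(2k)^{-|A|}$ for every $A$.*

Fix a $u$-accurate table and put $\delta=1/(60k\tau_*)$. Give the variables independent lifetimes $\xi_j$ with $\mathbb P(\xi_j>t)=1/(1+t)$. Let weights $w_j$ start at zero and grow at unit speed, subject to three rules.

- A variable that is still growing at time $\xi_j$ is *discarded*, and its weight is set permanently to zero.
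- A set $B$ with $1\le|B|\le r$ becomes *tight* when $\hat\rho(B)w^B$ reaches $\delta^{|B|}$. Its members then stop growing and are never discarded.
- The process ends at time $\delta/u$.

At the end, put $z_j=0$ for discarded variables and $z_j=1+w_j$ for the others. By construction,
$$w_j\le\delta/u,\qquad\hat\rho(B)w^B\le\delta^{|B|}\quad(|B|\le r).\tag{6}$$
Every retained variable either lies in a tight set or has weight $\delta/u$. The random vector $z$ is used only in the analysis.

**Lemma 2 (Unbiased screening).** *We have $\mathbb Ez^A=1$ for every set $A$, and $\mathrm{Var}_\pi f\le e\,\mathbb E\,\mathcal V(\pi_z,f)$ for every $f$.*

**Lemma 3 (Comparison of flows).** *For distinct neighbours $S,S'$,*
$$\mathbb E\min\{\pi_z(S),\pi_z(S')\}\le\Theta\,(pu)^r\,\pi(S)P(S,S').$$
*Here $\Theta=\omega^{-1}(d+1)\{2(k+d)^r/\delta\}^d$ for Algorithm 1, and $\Theta=72k^2/\delta$ for the product kernel when $r=1$.*

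These lemmas and Theorem 1 give the main result.

**Theorem 2 (Relaxation time free of $p$).** *There is $C_r\ge1$, depending only on $r$, with the following property. Let $\pi$ be any distribution on $\Gamma$, define $\tau$ by (1), and put*
$$T=C_r\,k^{8r^3-2r^2}\,\tau^{2r^2-r+1}.$$

*(i) With a $u$-accurate table, Algorithm 1 has relaxation time at most $T(pu)^r$. With a $1/p$-accurate table the bound is therefore $T$.*

*(ii) If $r=1$, the same holds for the product kernel (5), with $T=C_1k^6\tau^2$.*

*(iii) Conversely, let $t\ge1$. Suppose that for every $z\in(0,\infty)^p$ the normalised $\pi_z$ admits a reversible kernel of range $r$ with relaxation time at most $t$. Then $\tau\le t$.*

**Remark 1.** For positive $z$, the normalised $\pi_z$ has the same $\tau$ as $\pi$. Hence, in the worst case over prior odds, Algorithm 1 with an accurate table is within a polynomial of the best reversible sampler of range $r$. The competitor may have complete knowledge of the posterior.

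The bound in (i) grows like $u^r$, and the smallest probability that an accurate table must detect is also $u^r$. The two effects cancel, so each halving of $u$ takes about the same number of iterations.

**Theorem 3 (Cost of learning).** *Let $\tau<\infty$ and $0<\varepsilon<1$, and put*
$$\Lambda=\log\frac{4\ell(p+1)^r}{\varepsilon\pi_{\min}},\qquad t_0=32\,\ell\,(2p)^r\,T\Lambda .$$
*With probability at least $1-\varepsilon$, every kernel used by Algorithm 2 after iteration $t_0$ has relaxation time at most $T$. At every iteration after $t_0$, the law of the current model is within $\varepsilon$ of $\pi$ in total variation.*

The factor $p^r$, which an informed sampler pays at every step, is thus paid only during burn-in. The next result shows that this cost is unavoidable, as is a table of about this size. It also shows that rapid mixing under a single prior would not be a sufficient hypothesis.

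Say that a family $\mathcal P$ of proposal kernels *achieves $t$* on a class of targets if each target has a proposal in $\mathcal P$ whose Metropolis–Hastings chain has relaxation time at most $t$. Then $\log_2|\mathcal P|$ is the number of bits of tuning information.

**Theorem 4 (Limits of adaptation).**

*(i) Let $k=r\le p$, so that every target has $\tau=1$. A family that achieves $t\ge1$ on all targets satisfies*
$$\log_2|\mathcal P|\ge\frac1{12800\,t^2}\binom pr-3 .$$

*(ii) In the same setting, consider an algorithm that is given a model of positive probability and accesses $\pi$ only by evaluating it. If it samples every target to within $1/4$ in total variation, it needs at least $\binom pr/4-1$ evaluations in the worst case.*

*(iii) Let $r=1$, fix $k\ge2$, and let $p$ be large. Consider the targets on which the informed sampler has relaxation time at most $2k$. A family that achieves $p^{1/4}$ on this class has $\log_2|\mathcal P|\ge c_kp^{k-1/2}$, where $c_k>0$.*

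**Remark 2.** By (4), the flows of Algorithm 1 are at most those of the Metropolis–Hastings chain with the same marginal proposal. So (i) applies to it, while its table has at most $(p+1)^r$ entries. The hard targets in Theorem 4 are general distributions on $\Gamma$. We do not claim that they are regression posteriors.

## 4 Results for Regression Models

### 4.1 Designs with Very Large $p$

Consider the conjugate model
$$y=X_S\beta_S+e,\quad e\sim N(0,\sigma^2I_n),\quad\beta_S\mid\sigma^2,S\sim N(0,g\sigma^2I),$$
with prior density proportional to $\sigma^{-2}$ for $\sigma^2$, and with $y\ne0$. Let $|S|$ have a $\mathrm{Binomial}(k,\theta)$ prior, $0<\theta<1$, and let $S$ be uniform given its size. With $x_j$ the $j$th column of $X$, put
$$s_j^2=\|x_j\|^2+g^{-1},\qquad K_{ij}=\frac{(X^TX+g^{-1}I)_{ij}}{s_is_j},\qquad b_j=\frac{\sqrt n\,x_j^Ty}{s_j\|y\|}.$$
Writing $K_U$ for a principal submatrix, define
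$$\Delta=\max_{|U|\le2k}\|K_U-I\|_{\rm op},\qquad\kappa=\max\Big\{1,\max_{|S|\le k+1}\|K_S^{-1}b_S\|_\infty\Big\}.$$
Thus $\Delta$ is a restricted isometry constant, and $\kappa$ bounds the standardised fitted coefficients.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, if $p\ge k^2$ and*
$$\Delta\kappa^2+k\kappa^4/n\le c_0,\tag{7}$$
*then $\tau\le8$ for $r=1$. The product kernel with a $1/p$-accurate table then has relaxation time $O(k^6)$. With probability at least $1-\varepsilon$, Algorithm 2 attains this bound after $O(k^6p\,\Lambda\log p)$ iterations.*

**Corollary 1.** *Let $X$ have independent standard normal entries, and let $y=X\beta^*+e$ with independent $N(0,\sigma_*^2)$ errors. Suppose that $\max_j|\beta^*_j|\le C_0\sigma_*\sqrt{(\log p)/n}$ and $p\ge k^2$. There is $C$, depending only on $C_0$, such that if*
$$n\ge C\{k\log^3p+(k\log p)^{5/3}\},$$
*then the conclusions of Theorem 5 hold with probability tending to one as $p\to\infty$.*

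The coefficients here are at most of the order of the detection threshold, which is also their scale in the simulations of Griffin et al. (2021). The posterior need not concentrate on one model. The corollary does not improve the known sample sizes for polynomial-time sampling. Its content is a spectral gap free of $p$ for a sampler with one evaluation per iteration.

### 4.2 Strongly Dependent Posteriors

The constant $\tau$ can also be small when the indicators are far from independent.

**Proposition 1.** *Partition the variables into blocks $G_1,\dots,G_J$ of size at most $r$. Let $k=rs$ with $J\ge s^2$, and let $t(S)$ be the number of blocks that $S$ meets. Suppose that*
$$\pi(S)\propto\varphi\{t(S)\}\binom J{t(S)}^{-1}\prod_{i=1}^JL_i(S\cap G_i),$$
*where the $L_i\ge0$ are arbitrary, and $\varphi$ is positive and log-concave on $\{0,\dots,s\}$ and zero elsewhere. Then $\tau\le6s^3$.*

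Such likelihoods arise in regression with known variance and orthogonal blocks (compare Papaspiliopoulos and Rossell, 2017). The signal sizes and the collinearity within blocks are unrestricted.

For $r=1$, the prior can be a truncated Bernoulli prior, or a truncated beta-binomial prior with parameters at least one. Take $\varphi$ uniform and a flat likelihood. Then $\mathrm{Var}|S|/\mathbb E|S|=(k+2)/6$, so the correlation matrix of the indicators has an eigenvalue at least this large. Theorem 2 therefore covers targets whose correlation matrices have norm of order $k$, using first-order inclusion probabilities alone.

## 5 Conclusion

For local reversible samplers, rapid mixing on small subproblems under all prior odds is necessary and sufficient for a relaxation time polynomial in $k$ and free of $p$ under all prior odds. When this condition holds, it is enough to learn the inclusion probabilities whose order equals the size of a move. In the add-delete-swap case, this justifies learning individual inclusion probabilities well beyond product posteriors.

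Three questions remain. The degrees of our polynomials can probably be reduced. We have not analysed the stochastic approximation rules that Griffin et al. (2021) use for tuning. It would also be useful to replace the hard limit $k$ by a tail condition on model size.

## Appendix A: Proofs

As functions of $\nu$, the quantities $\mathcal V$, $\mathcal M$ and $\mathcal I$ are increasing, homogeneous of degree one and superadditive. None changes when a constant is added to $f$. We omit $f$ when it is fixed. Monotonicity and homogeneity also show that multiplying a target by a function with values in $[1,2]$ at most doubles $\tau$.

### A.1 Proof of Theorem 1

Let $\mathcal F$ be $\mathcal M$ or $\mathcal I$. Let $c_v$ be the least constant such that $\mathcal V(\pi_z)\le c_v\mathcal F(\pi_z)$ for all $f$ and all $z$ with at most $v$ nonzero entries. We claim that
$$(1-10k^2/v^2)\,c_v\le c_{v-1}\qquad(v>m).\tag{8}$$

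Take $z$ with $v$ nonzero entries and $\pi_z\ne0$, and let $\nu$ be $\pi_z$ normalised. Its inclusion probabilities sum to at most $k$. Hence the support of $z$ contains a set $J$ of $a=\lceil v/2\rceil$ variables, each with inclusion probability at most $2k/v$. Define
$$\nu'(S)=\nu(S)e^{|S\cap J|/a},\qquad\nu_j(S)=\nu'(S)1\{j\notin S\}\quad(j\in J).$$
Each $\nu_j$ is a multiple of some $\pi_{z'}$, where $z'$ has $v-1$ nonzero entries. Since $1-x^2\le e^x(1-x)\le1$ on $[0,1]$,
$$(1-4k^2/v^2)\,\nu\le\frac1a\sum_{j\in J}\nu_j\le\nu.\tag{9}$$
Superadditivity and the upper bound in (9) give
$$\frac1a\sum_j\mathcal V(\nu_j)\le\frac{c_{v-1}}a\sum_j\mathcal F(\nu_j)\le c_{v-1}\mathcal F(\nu).$$

Shift $f$ so that $\nu'(f)=0$. Then $\nu_j(f)=-\nu'(f1\{j\in S\})$, and the Cauchy–Schwarz inequality gives
$$\frac{\nu_j(f)^2}{\nu_j(\Gamma)}\le\frac{e^{2k/a}}{1-2k/v}\cdot\frac{2k}v\,\nu(f^21\{j\in S\}).$$
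Each model has at most $k$ variables, and $k/v\le1/20$. The average of the right side over $J$ is therefore at most $6k^2\nu(f^2)/v^2$. Now use $\mathcal V(\nu_j)=\nu_j(f^2)-\nu_j(f)^2/\nu_j(\Gamma)$ and the lower bound in (9):
$$\frac1a\sum_j\mathcal V(\nu_j)\ge(1-10k^2/v^2)\,\nu(f^2)\ge(1-10k^2/v^2)\,\mathcal V(\nu).$$
This proves (8). Since $\prod_{v>m}(1-10k^2/v^2)\ge1-10k^2/m=1/2$, we have $c_p\le2c_m$.

For $\mathcal F=\mathcal M$ we have $c_m\le\tau$, which gives the first assertion. For the second, let $\nu$ be a small subproblem. Neighbours $S,S'$ both lie in $\Gamma_{S\cap S'}$, and each $\Gamma_R$ has at most $(m+1)^r$ points of positive mass. For any $c$,
$$\min\{\nu(S),\nu(S')\}\{f(S)-f(S')\}^2\le2\nu(S)\{f(S)-c\}^2+2\nu(S')\{f(S')-c\}^2 .$$
Sum over pairs of positive mass in each $\Gamma_R$, using the optimal $c$ for that set. This gives $\mathcal M(\nu)\le2(m+1)^r\mathcal I(\nu)$. Hence $c_m\le2\tau(m+1)^r$ for $\mathcal F=\mathcal I$. ∎

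### A.2 Proof of Lemma 1

We may assume that $1\le|A|\le k$. Put $x=2kw$ and $\delta_0=1/(6\tau_*)$, so that $\rho(B)x^B\le\delta_0^{|B|}$ for $|B|\le r$. In this proof let $z_j=1+x_j$ for $j\in A$, and $z_j=1$ otherwise. Then
$$G:=\pi_z(\Gamma)=\sum_{B\subseteq A}\rho(B)x^B\ge1+\rho(A)x^A .$$
It suffices to show that $G\le2$.

Apply Theorem 1 to $f(S)=1/z^S$. Since $1/z^S\ge1-\sum_{j\in S\cap A}x_j$,
$$\mathcal V(\pi_z)=\sum_S\frac{\pi(S)}{z^S}-\frac1G\ge1-k\delta_0-\frac1G .$$

To bound $\mathcal I(\pi_z)$, use the constant $1/z^R$ on $\Gamma_R$. With $B=S\setminus R$, the model $S$ contributes
$$\pi(S)\frac{(z^B-1)^2}{z^S}\le\pi(S)(z^B-1)=\pi(S)\sum_{\emptyset\ne C\subseteq B\cap A}x^C .$$
A given $C\subseteq S$ lies in at most $(k+1)^{r-|C|}$ sets $B\subseteq S$ with $|B|\le r$. Therefore
$$\mathcal I(\pi_z)\le\sum_{i=1}^r\binom ki(k+1)^{r-i}\delta_0^i\le(k+1)^r(e^{\delta_0}-1)\le2\delta_0(k+1)^r .$$
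As $k\le\tau_*$, Theorem 1 gives $1-1/G\le k\delta_0+2\tau_*\delta_0\le1/2$. ∎

### A.3 Proof of Lemma 2

The processes $(1+t)1\{\xi_j>t\}$ are martingales in their joint filtration. They have finite variation and almost surely no common jumps. The variable $z_j$ is the $j$th process stopped when $j$ enters a tight set, or at time $\delta/u$ if that is earlier. This is a stopping time. By integration by parts, any product of distinct stopped processes is a bounded martingale. Hence $\mathbb Ez^A=1$.

Write $\mathbb E^A$ for expectation under the probability measure with density $z^A$. By (2) and (6), for $1\le|B|\le r$,
$$\rho(B)w^B\le5\delta^{|B|}\le(12k\tau_*)^{-|B|}.$$
Lemma 1 therefore gives the deterministic bound $w^A\le(2k)^{-|A|}/\rho(A)$ whenever $\rho(A)>0$.

Put $G=\pi_z(\Gamma)$ and let $|U|\le2k$. Using $z^{S\cap U}\le\sum_{A\subseteq S\cap U}w^A$ and $\mathbb Ez^{U\cup S}=1$, we obtain
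$$\mathbb E^UG=\sum_S\pi(S)\,\mathbb E\big[z^{U\cup S}z^{U\cap S}\big]\le\sum_{S:\,\pi(S)>0}\pi(S)\sum_{A\subseteq S\cap U}\frac{(2k)^{-|A|}}{\rho(A)}\le\sum_{A\subseteq U}(2k)^{-|A|}\le e .$$

Let $\pi(S)\pi(S')>0$ and $U=S\cup S'$. Each $z_j$ is zero or at least one, so $z^Sz^{S'}\ge z^U$. With $0/0=0$, Jensen's inequality gives
$$\mathbb E\big[z^Sz^{S'}/G\big]\ge\mathbb E^U[1/G]\ge1/e .$$
The result follows by taking expectations in
$$\mathcal V(\pi_z)=\frac1{2G}\sum_{S,S'}\pi(S)\pi(S')z^Sz^{S'}\{f(S)-f(S')\}^2 .\qquad∎$$

### A.4 Proof of Lemma 3

*Algorithm 1.* The minimum on the left vanishes unless all of $S\cup S'$ is retained. On that event, for each $j\in S\triangle S'$ that lies in a tight set, select the first such set in a fixed ordering. Let $N(z)$ be the union of $S$, $S'$ and the selected sets. This definition is symmetric in $S$ and $S'$.

Each $j\in S'\setminus S$ accounts for at most $r$ elements of $N(z)\setminus S$, and each $j\in S\setminus S'$ accounts for at most $r-1$. Hence $|N(z)\setminus S|\le d$.

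Let $E_N$ be the event that $S\cup S'$ is retained and $N(z)=N$. On $E_N$, grow $N$ from $S$ by first adding the selected sets in turn. Suppose that $B$ is next, and that $C\subseteq B$ is the part already present. Tightness of $B$ and (6) for $C$ give
$$w^{B\setminus C}\,\frac{\hat\rho(B)}{\hat\rho(C)}\ge\delta^{|B\setminus C|}.$$
Add the elements of $B\setminus C$ one at a time. In (3), keep only the term given by the part of $B$ already present. The ratios telescope, and $k|\mathcal C(U)|\le(k+d)^r$ throughout. So the product of $w_jq(j\mid U)$ over these additions is at least $\chi^{|B\setminus C|}$, where $\chi=\delta/\{2(k+d)^r\}\le1$.

The remaining elements of $N$ belong to $S'\setminus S$ and to no tight set. There are at most $r$ of them. Each has $w_j=\delta/u$, so $w_jq(j\mid U)\ge\chi/(pu)$. It follows that
$$1_{E_N}\le(d+1)\chi^{-d}(pu)^r\,Q(N\mid S)\,z^{N\setminus S}.$$
Multiply by $z^S$ and use $\mathbb Ez^N=1$:
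$$\mathbb E\big[z^S1_{E_N}\big]\le(d+1)\chi^{-d}(pu)^r\,Q(N\mid S).$$
The same bound holds with $S'$ in place of $S$. Finally,
$$\mathbb E\min\{\pi_z(S),\pi_z(S')\}\le\sum_N\min\big\{\pi(S)\mathbb E[z^S1_{E_N}],\ \pi(S')\mathbb E[z^{S'}1_{E_N}]\big\},$$
and (4) gives the claim.

*The product kernel.* Put $a(\{j\})=\hat\rho(\{j\})+1/p$ and $a(\emptyset)=1$. From any model the flip probabilities sum to at most $(2k+1)\zeta\le1/2$. Therefore
$$\pi(S)P(S,S')\ge\tfrac12\zeta^2\min\{\pi(S)a(S'\setminus S),\ \pi(S')a(S\setminus S')\}.$$
A retained variable satisfies $z_j\ge\delta/\max\{\hat\rho(\{j\}),u\}\ge\delta/\{pu\,a(\{j\})\}$. Using $\mathbb Ez^{S\cup S'}=1$, we get
$$\mathbb E\big[z^S1\{z^{S'\setminus S}>0\}\big]\le(pu/\delta)\,a(S'\setminus S).$$
This bound and its counterpart for $S'$ give the claim, since $2/\zeta^2=72k^2$. ∎

### A.5 Proof of Theorem 2

Lemma 2 and Theorem 1 give $\mathrm{Var}_\pi f\le2e\tau\,\mathbb E\,\mathcal M(\pi_z,f)$. By Lemma 3, the relaxation time is at most $2e\tau\Theta(pu)^r$.

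For fixed $r$ we have $1/\delta=O(k^{3r+1}\tau)$. For Algorithm 1 this gives $\tau\Theta=O(k^{r+d(4r+1)}\tau^{d+1})$, and $r+d(4r+1)=8r^3-2r^2$. For the product kernel, $\tau\Theta=O(k^6\tau^2)$. This proves (i) and (ii).

The hypothesis of (iii) gives $\mathcal V(\pi_z)\le t\,\mathcal M(\pi_z)$ for all positive $z$. Both sides are continuous in $z$, so the inequality also holds for small subproblems. ∎

### A.6 Proof of Theorem 3

We first derive a lower tail bound by the usual spectral method (see Lezaud, 1998). Let $P$ be reversible, with nonnegative spectrum and relaxation time at most $1/\lambda$, where $\lambda\le1$. Let $Y$ count the visits to a set $E$ in $h$ steps from any state of positive probability. We claim that
$$\mathbb P\{Y\le h\pi(E)/4\}\le2\pi_{\min}^{-1/2}e^{-h\lambda\pi(E)/4}.\tag{10}$$

Let $D$ be multiplication by $\phi=(1+\lambda)^{-1_E/2}$. Put $a=\pi(E)/2$ and $\varrho=1-\lambda a$. The function $\lambda\phi^2/\{\varrho-(1-\lambda)\phi^2\}$ equals $1/(1-a)$ off $E$, and is positive and at most $1/\{2(1-a)\}$ on $E$. Its mean under $\pi$ is therefore at most one. By the Cauchy–Schwarz inequality in $L^2(\pi)$,
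$$0\le\langle f,DPDf\rangle\le(1-\lambda)\|\phi f\|^2+\lambda\langle\phi,f\rangle^2\le\varrho\|f\|^2 .$$
Now $\mathbb E(1+\lambda)^{-Y}$ is the value of $PD(DPD)^{h-1}\phi$ at the initial state, so it is at most $\pi_{\min}^{-1/2}\varrho^{h-1}$. Markov's inequality and $\varrho\ge1/2$ give (10).

Consider an epoch of length $2h$ whose table is $u$-accurate, and put $u'=\max(u/2,1/p)$. Condition (2) for $u'$ can fail only at sets with $\rho(B)>(u/2)^r$. Apply (10) to each such set, with $E=\{S:S\supseteq B\}$ and $\lambda=1/\{T(pu)^r\}$. Given the past, the next table fails to be $u'$-accurate with probability at most
$$2(p+1)^r\pi_{\min}^{-1/2}\exp\Big\{-\frac h{4(2p)^rT}\Big\}.$$

Let $h_0$ be the least power of two that is at least $4(2p)^rT\Lambda$. For $h=2^ih_0$ the last bound is at most $2^{-i}\varepsilon/(2\ell)$. The sum over all epochs with $h\ge h_0$ is at most $\varepsilon$. The first of these epochs has a $1$-accurate table. If no failure occurs, every table used after the $\ell$ epochs with $h=h_0$ is therefore $1/p$-accurate. These epochs end by iteration $4\ell h_0\le t_0$, which proves the first assertion.

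For the second, fix an iteration after $t_0$ and condition on the history up to the midpoint of the preceding epoch. This fixes the kernels of both epochs. At least $h_0$ steps of the preceding epoch remain, and its kernel has relaxation time at most $Tp^r$. At the end of that epoch, the conditional law is within $\pi_{\min}^{-1/2}e^{-h_0/(Tp^r)}\le\varepsilon$ of $\pi$. Further steps of a fixed $\pi$-invariant kernel cannot increase this distance. ∎

### A.7 Proof of Theorem 4

*A counting bound.* Put $M=\binom pk$, $\theta=1/(400t)$ and $x=M/(12800t^2)$. Let $H$ contain each model of size $k$ independently with probability $\theta$. Say that a proposal *serves* $H$ if it gives relaxation time at most $t$ for the uniform distribution on $H$. We claim that
$$\mathbb P(\text{some proposal in }\mathcal P\text{ serves }H)\ge\tfrac12\quad\Longrightarrow\quad\log_2|\mathcal P|\ge x-3.\tag{11}$$

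We may assume that $x>3$, so that $\theta M\ge96$. Call $H$ *typical* if $\theta M/2\le|H|\le2\theta M$. By Chebyshev's inequality, this has probability at least $23/24$.

Fix a proposal $R$. Let $W(S,S')=\min\{R(S,S'),R(S',S)\}$ for $S\ne S'$, with $W(S,S)=0$, and extend $W$ to sets by summation. Suppose that $R$ serves a typical $H$. Testing the relaxation time on the indicator of each $S\in H$ gives $W(S,H)\ge1/(2t)$. Hence $W(H,H)\ge8x$.

Split $H$ into $H_1$ and $H_2$ by fair coin tosses. Then $W(H_1,H_2)$ has mean $W(H,H)/4$ and is at most $W(H,H)/2$. It is therefore at least $x$ with probability at least $1/3$.

On the other hand, condition only on $H_1$, with $|H_1|\le2\theta M$. Since $W$ is symmetric and substochastic, $W(H_1,H_2)$ is a sum of independent variables in $[0,1]$. Its mean is at most $\theta|H_1|\le x/6$. By Chernoff's bound, it reaches $x$ with probability at most $2^{-x}$.

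So $H$ is typical and served by $R$ with probability at most $3\cdot2^{-x}$. A union bound over $\mathcal P$ proves (11).

*Part (i).* If $k=r$, all models are neighbours, so $\mathcal V\le\mathcal M$ and $\tau=1$. Apply (11).

*Part (ii).* Let $\pi$ be uniform on $\{\emptyset,S^*\}$, where $S^*$ is a uniformly random set of size $r$, and give the algorithm the model $\emptyset$. With $i$ evaluations it outputs $S^*$ with probability at most $(i+1)/\binom pr$. This probability must be at least $1/4$.

*Part (iii).* Take $t=p^{1/4}$. We use the following theorem of Alev and Lau (2020) for distributions on sets of size $k$. For a set $C$ with $\rho(C)>0$, consider the random walk on the variables outside $C$ with edge weights $\rho(C\cup\{j,j'\})$, $j\ne j'$. Suppose that its second eigenvalue is at most $\lambda_i$ whenever $|C|=i$. Then the chain that deletes a uniformly chosen variable and resamples it has spectral gap at least $k^{-1}\prod_{i=0}^{k-2}(1-\lambda_i)$.

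For the uniform distribution on $H$, Chernoff's bound gives the following with probability tending to one, uniformly in $C$.

- If $|C|\le k-3$, the edge weights agree up to a factor $1+o(1)$.
- If $|C|=k-2$, the graph has degrees $(1+o(1))\theta p$, and any two vertices have $(1+o(1))\theta^2p$ common neighbours.

In both cases the two-step transition probabilities between distinct vertices are $(1+o(1))/p$. All nontrivial eigenvalues are thus $o(1)$. The informed sampler makes the move above with probability $k/(k+1)$, so its relaxation time is at most $(1+o(1))(k+1)\le2k$. Now apply (11). ∎

### A.8 Proof of Theorem 5

For a function $H$ on a binary cube, its *mixed difference matrix* at a vertex $\vartheta$ has zero diagonal and entries
$$H(\vartheta^{ij})-H(\vartheta^i)-H(\vartheta^j)+H(\vartheta),$$
where superscripts denote flipped coordinates. We use the following result of Anari et al. (2024). There is an absolute $\beta_0>0$ such that, if this matrix has operator norm at most $\beta_0$ at every vertex, then the distribution $\mu\propto e^H$ satisfies
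$$\mathrm{Var}_\mu f\le2\sum_i\mathbb E_\mu\mathrm{Var}(f\mid\vartheta_{-i})\quad\text{for all }f.\tag{12}$$
They state the condition for the Hessian of the multilinear extension in $\pm1$ coordinates. That Hessian is our matrix divided by four and conjugated by a diagonal matrix of signs.

The marginal likelihood is
$$L(S)\propto\prod_{j\in S}(gs_j^2)^{-1/2}\,(\det K_S)^{-1/2}\,e^{\psi\{F(S)\}},$$
where $F(S)=b_S^TK_S^{-1}b_S$ and $\psi(x)=-\frac n2\log(1-x/n)$. Since $p\ge k^2$, the prior is proportional to $\lambda^{|S|}/(k-|S|)!$ times a function with values in $[1,2]$, for some $\lambda>0$. It therefore suffices to prove $\mathcal V(\nu)\le4\mathcal M(\nu)$ for every distribution
$$\nu(S)\propto L(S)z^S/(k-|S|)! .$$

*Step 1: mixed differences.* Let $S,S'\in\Gamma$. Let $T_1,\dots,T_c$, with $c\le k$, be disjoint subsets of $S\triangle S'$ of size at most two. Suppose that toggling any collection of them keeps $S$ in $\Gamma$. We show that the mixed difference matrix of $\log L$ at $S$, for these toggles, has norm $O(\Delta\kappa^2+k\kappa^4/n)$. Implied constants are absolute, and $c_0$ is taken small.

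Put $R=S'\setminus S$, and sweep on $S$:
$$\tilde K=\begin{pmatrix}-K_S^{-1}&K_S^{-1}K_{SR}\\K_{RS}K_S^{-1}&K_R-K_{RS}K_S^{-1}K_{SR}\end{pmatrix},\qquad\tilde b=\begin{pmatrix}K_S^{-1}b_S\\b_R-K_{RS}K_S^{-1}b_S\end{pmatrix}.$$
For $A\subseteq S\cup S'$, the Schur complement identities for the sweep operator (Goodnight, 1979) give
$$F(S\triangle A)=F(S)+\tilde b_A^T\tilde K_A^{-1}\tilde b_A,\qquad\det K_{S\triangle A}=\det K_S\,|\det\tilde K_A| .$$

The matrix $\tilde K$ is within $O(\Delta)$, in operator norm, of a diagonal matrix of signs. Also $\|\tilde b\|_\infty\le\kappa$. Indeed, for $j\in R$, the entry $\tilde b_j$ is $\tilde K_{jj}\in(0,1]$ times the fitted coefficient of $j$ in the model $S\cup\{j\}$.

Let $E$ have blocks $E_{ij}=\tilde K_{T_iT_j}$ for $i\ne j$, and zero diagonal blocks. Then $\|E\|=O(\Delta)$ and $\sum_j\|E_{ij}\|^2\le2\|E\|^2$. Put $a_i=\tilde K_{T_i}^{-1}\tilde b_{T_i}$, so that $\|a_i\|=O(\kappa)$.

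A Neumann expansion of $\tilde K_{T_i\cup T_j}^{-1}$ shows that the $(i,j)$ mixed difference of $F$ is
$$-2a_i^TE_{ij}a_j+O(\kappa^2\|E_{ij}\|^2).$$
The mixed difference of $\log\det K_S$ is
$$\log\det\big(I-\tilde K_{T_i}^{-1}E_{ij}\tilde K_{T_j}^{-1}E_{ji}\big)=O(\|E_{ij}\|^2).$$
The matrix $(a_i^TE_{ij}a_j)$ has norm at most $\|E\|\max_i\|a_i\|^2=O(\Delta\kappa^2)$. The remainders form symmetric matrices with absolute row sums $O(\Delta^2\kappa^2)$.

On $\Gamma$ we have $0\le F\le(1+\Delta)k\kappa^2\le n/2$. In this range $|\psi'|\le1$ and $|\psi''|\le2/n$. One or two toggles change $F$ by $O(\kappa^2)$. By Taylor's theorem, each mixed difference of $\psi(F)$ is $\psi'\{F(S)\}$ times that of $F$, plus $O(\kappa^4/n)$. These errors form a matrix of norm $O(k\kappa^4/n)$. The product term in $L$ contributes no mixed differences, so the claim follows.

*Step 2: exchanging parts of two models.* This step adapts the complementary pairs of Jerrum and Sinclair (1989). Represent a model by $x=(x_1,\dots,x_k)\in\{0,1,\dots,p\}^k$, whose nonzero entries are distinct and form the set $S(x)$. Give $x$ probability proportional to $L\{S(x)\}z^{S(x)}$. A model $S$ has $k!/(k-|S|)!$ representations, so $S(x)$ has law $\nu$.

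Draw independent copies $x,x'$, with models $S,S'$. Draw an arrow from position $i$ to position $j$ if $x_i=x'_j\ne0$. The components of this graph are paths and cycles. Keep those that carry an element of $S\triangle S'$, and let $T_1,\dots,T_c$ be the sets of such elements in them. These sets partition $S\triangle S'$. Such elements occur only at the ends of a path, so each $T_i$ has at most one element of $S$ and at most one of $S'$.

Exchanging $x$ and $x'$ on the $i$th component gives another valid pair with the same components. Its models are $S\triangle T_i$ and $S'\triangle T_i$. The exchanges commute, so they partition the pairs into cubes. The product $z^Sz^{S'}$ is constant on each cube, and the conditional law there is
$$\mu\propto L(S)L(S').$$
By Step 1 and (7), inequality (12) holds on every cube of positive probability.

Making all the exchanges swaps $S$ with $S'$ and preserves $\mu$. Hence $f(S)$ and $f(S')$ have the same law on each cube, and
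$$\mathrm{Var}_\nu f=\tfrac12\mathbb E\{f(S)-f(S')\}^2\le2\,\mathbb E\,\mathrm{Var}_\mu f(S).$$
In the sum in (12), an edge $\{\vartheta,\vartheta'\}$ has weight $\mu(\vartheta)\mu(\vartheta')/\{\mu(\vartheta)+\mu(\vartheta')\}$, which is at most $\min\{\mu(\vartheta),\mu(\vartheta')\}$. Along an edge, the first model moves between two neighbours $S_1\ne S_2$.

For fixed $S_1,S_2$, the edges of this kind form a matching between pairs with first model $S_1$ and pairs with first model $S_2$. After averaging over cubes, their total weight is therefore at most $\min\{\nu(S_1),\nu(S_2)\}$. Thus $\mathcal V(\nu)\le4\mathcal M(\nu)$ and $\tau\le8$. Theorems 2 and 3 give the other assertions. ∎

### A.9 Proof of Corollary 1

Constants here depend only on $C_0$. Gaussian singular value bounds and a union bound over sets of size $2k$ give, with probability tending to one,
$$\min_j\|x_j\|^2\ge n/2,\qquad\Delta\le\Delta_0:=C'\sqrt{k\log p/n}.$$
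Put $v^2=\sigma_*^2+\|\beta^*\|^2$. Bernstein's inequality gives, again with probability tending to one,
$$\|y\|^2\ge nv^2/2,\qquad\max_j|x_j^Ty/n-\beta_j^*|=O\big(v\sqrt{\log p/n}\big).$$
Hence $\|b\|_\infty=O(\sqrt{\log p})$.

For $|S|\le k+1$ and $\Delta_0\le1/2$, we have $\|K_S^{-1}b_S-b_S\|\le2\Delta_0\|b_S\|$. Thus $\kappa^2=O\{(1+k\Delta_0^2)\log p\}$, and
$$\Delta_0\kappa^2=O\Big\{\Big(\frac{k\log^3p}n\Big)^{1/2}+\frac{(k\log p)^{5/2}}{n^{3/2}}\Big\},\qquad\frac{k\kappa^4}n=O\{(\Delta_0\kappa^2)^2\}.$$
So (7) holds when $C$ is large. ∎

### A.10 Proof of Proposition 1

The stated form is preserved when $\pi$ is replaced by $\pi_z$. Since $J\ge s^2$, the ratio of $\binom Jt^{-1}$ to $t!\,J^{-t}$ lies in $[1,2]$ for $t\le s$. Absorb $J^{-t}$ into $\varphi$. It then suffices to prove $\mathcal V(\nu)\le3s^3\mathcal M(\nu)$ for
$$\nu(S)\propto t(S)!\,\varphi\{t(S)\}\prod_iL_i(S\cap G_i).$$

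Draw $S,S'$ independently from $\nu$, and condition on all the unordered pairs $\{S\cap G_i,S'\cap G_i\}$. Suppose that $c$ blocks are met by both models and $v\le2s$ blocks by exactly one. The blocks of the first kind are oriented uniformly and independently. Among those of the second kind, the collection met by $S$ is uniform given its size $Y$, and
$$\mathbb P(Y=a)\propto\eta(a)\eta(v-a),\qquad\eta(a)=\varphi(c+a)\frac{(c+a)!}{a!}.$$
This law is symmetric and log-concave. Hence $\mathbb P(Y=a')\ge\mathbb P(Y=a)$ whenever $a'$ lies between $a$ and $v-a$.

Transform $(S,S')$ into $(S',S)$ by exchanging the contents of blocks in three stages.

1. Exchange the blocks met by both models, one at a time in a fixed order.
2. Exchange the other blocks in random pairs, one originally met by $S$ and one by $S'$.
3. Exchange any remaining blocks one at a time in random order.

This takes at most $s$ steps. Pad it to $s$ steps, and let $S=S_0,\dots,S_s=S'$ be the successive first models. Consecutive ones are neighbours.

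Given $Y=a$, the pair at a fixed step is uniform among the orientations with some fixed value $a'$ of $Y$, and $a'$ lies between $a$ and $v-a$. Summing over $a$, its law is at most $v+1$ times the conditional law of $(S,S')$. So each $S_i$ has law at most $(2s+1)\nu$, and
$$\mathbb P(S_{i-1}=A,\ S_i=A')\le(2s+1)\min\{\nu(A),\nu(A')\}.$$
By the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\nu f\le\frac s2\sum_{i=1}^s\mathbb E\{f(S_i)-f(S_{i-1})\}^2\le s^2(2s+1)\,\mathcal M(\nu)\le3s^3\mathcal M(\nu).\qquad∎$$
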